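# Resonant outliers and linear stability in the mean field of balanced excitatory-inhibitory spiking networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced networks with heterogeneous in-degrees contain a few mean driven outliers, which contribute almost nothing to the population rate. We ask whether these neurons matter for stability. We study the Fokker–Planck mean field of sparse networks of quadratic integrate-and-fire neurons as the typical in-degree $K$ tends to infinity. The in-degrees are of order $K$, their tails are no heavier than those of a Lorentzian of width $O(\sqrt K)$, and the limiting relaxation frequencies are assumed real and distinct.

Each fast collective mode singles out one in-degree per population, that of the neurons firing once per cycle. If the in-degree distribution is regular near these values, we obtain an explicit stability criterion for the mode that involves the distribution only there. No other linear instability exists under a condition on the response of the bulk, which we prove for sufficiently strong drive.

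Under this condition, an inhibitory network is stable if $K^2P(K/2)$ stays above 24 and unstable if it stays below, where $P$ is the in-degree distribution. For a Lorentzian, the critical half-width is $6\pi$ synapses, independently of $K$ and of the coupling. Moreover, an unstable Erdős–Rényi network, inhibitory or excitatory-inhibitory, can be stabilized by changing the in-degree of a fraction $O(K^{-7/4})$ of its neurons, and no fraction $o(K^{-7/4})$ suffices.

**Keywords:** balanced spiking networks, quadratic integrate-and-fire neurons, structural heterogeneity, current fluctuations, linear stability, Landau damping

## 1 Introduction

In a balanced network, large excitatory and inhibitory currents nearly cancel, and the remaining fluctuations produce irregular firing (van Vreeswijk and Sompolinsky, 1996). Bi et al. (2021) studied this regime in excitatory-inhibitory (E-I) networks of quadratic integrate-and-fire (QIF) neurons with Lorentzian in-degrees. They found silent neurons, a fluctuation driven bulk, and a minority of mean driven outliers. From the mean rates and the rate distributions, they judged the outliers to have little effect on the population. They also observed that inhibitory heterogeneity suppresses collective oscillations, while excitatory heterogeneity promotes them.

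These observations suggest a question. *Which neurons are responsible for the effect of heterogeneity on stability, and how many of them are needed?*

The effect itself is well documented. Broad in-degree distributions suppress oscillations in inhibitory networks (Roxin, 2011; Laing, 2021). For balanced QIF networks, the neural mass model of di Volo and Torcini (2018), built on Montbrió et al. (2015), captures the damping but neglects current fluctuations. The closest work to ours is di Volo et al. (2022). It includes the fluctuations through a Fokker–Planck equation and locates the transition numerically for Lorentzian in-degrees. Other distributions have been compared with the Lorentzian in noiseless, globally coupled populations (Klinshov et al., 2021; Pyragas and Pyragas, 2022; Pietras and Montbrió, 2024). We know of no stability criterion for the fluctuating balanced state with a general in-degree distribution.

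We prove such a criterion for the Fokker–Planck mean field at large $K$, under the hypotheses (H1)–(H3) below. The fast collective modes have frequencies of order $K^{1/4}$, so only outliers can resonate with them. Theorem 1 shows that the in-degree distribution affects these modes, to leading order, only through the resonant outliers. Theorem 2 excludes all other linear instabilities at strong drive. Theorem 3 finds the sharp exponent $7/4$ for the fraction of neurons needed to stabilize a light-tailed network.

The mechanism is Landau damping, whose role in oscillator populations was identified by Strogatz et al. (1992). Here it occurs far in the tail of the distribution, and it competes with a fluctuation effect of relative size $K^{-3/4}$.

Section 2 defines the model and derives an exact recursion for the single neuron responses, together with uniform estimates. Section 3 contains the results, and Section 4 discusses their scope.

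## 2 Models and stability indicators

### 2.1 Network model

We treat together the E-I network, with populations $\alpha\in\{e,i\}$, and the inhibitory network, with $\alpha=i$ only. Time is measured in membrane time constants. Between inputs, a neuron of population $\alpha$ obeys $\dot v=v^2+\sqrt K I_\alpha$, with reset from $+\infty$ to $-\infty$. A spike received from population $\beta$ shifts $v$ by $G_{\alpha\beta}/\sqrt K$, where $G_{\alpha e}>0>G_{\alpha i}$. This is the normalization of the neural mass model of Bi et al. (2021). We put $g_\alpha=|G_{\alpha\alpha}|$.

As in that paper, a neuron has $K$ inputs from the other population and $k$ inputs from its own. The integer $k$ has distribution $P_\alpha$, which depends on $K$. We write $x_{\alpha\alpha}=k/K$ and $x_{\alpha\beta}=1$ for $\beta\ne\alpha$. Two hypotheses are in force throughout.

**(H1)** The matrix $G$ is invertible, the rates $R^0=-G^{-1}I$ are positive, and $T_0=\operatorname{diag}(R^0)G$ has simple negative eigenvalues $-\sigma_j$.

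**(H2)** For some constant $C_0$, each $P_\alpha$ is supported in $[K/C_0,C_0K]$ and satisfies
$$P_\alpha(k)\le C_0\sqrt K/(k-K)^2\qquad\text{for }|k-K|\ge\sqrt K .$$
The variable $(k-K)/\sqrt K$ converges in law to some $\Pi_\alpha$. In the E-I network the lower cutoff may be replaced by $0$.

Hypothesis (H1) holds for the couplings of Bi et al. (2021), and for every inhibitory network with $I_i>0$. Hypothesis (H2) covers fixed in-degrees and, after truncation, Erdős–Rényi, Gaussian and Lorentzian in-degrees of width $O(\sqrt K)$.

Below, $c$ and $C$ are positive constants independent of $K$, $k$ and the spectral parameter $\lambda$. We write $\langle\mu\rangle=1+|\mu|$.

### 2.2 Mean field with current fluctuations

In the diffusion approximation with Poissonian inputs (Brunel and Hakim, 1999; di Volo et al., 2022), a neuron of in-degree $k$ obeys $\dot v=v^2+\mu_k+\sqrt{2D_k}\,\xi(t)$. Here $\xi$ is white noise and
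$$\mu_k=\sqrt K\Big[I_\alpha+\sum_\beta G_{\alpha\beta}x_{\alpha\beta}R_\beta(t)\Big],\qquad D_k=\frac12\sum_\beta G_{\alpha\beta}^2x_{\alpha\beta}R_\beta(t).\tag{1}$$
We use the Fourier form of the Fokker–Planck equation (Frisch and Lloyd, 1960; Halperin, 1965; Goldobin et al., 2021). For $s>0$, the function $F=\mathbb E\,e^{isv}$ satisfies
$$\partial_tF=\mathcal LF:=is(\mu F-F'')-Ds^2F,\qquad F(0)=1,\qquad r=-\tfrac1\pi\operatorname{Re}F'(0),\tag{2}$$
where $r$ is the firing rate. The system is closed by $R_\alpha=\sum_kP_\alpha(k)r_k$. All our results concern this mean-field model.

For constant $\mu$ and $D>0$, the stationary solution is $F(s)=\operatorname{Ai}(z(s))/\operatorname{Ai}(z(0))$, with $z(s)=e^{-i\pi/3}D^{-2/3}(\mu+iDs)$. Its rate is given by (di Volo et al., 2022, Eq. 41)
$$\frac1{r(\mu,D)}=\sqrt{\frac\pi D}\int_0^\infty y^{-1/2}e^{-(\mu y+y^3/12)/D}\,dy .$$
Thus $\partial_\mu r>0$, $r\to0$ as $\mu\to-\infty$, and $r=\sqrt{\mu_+}/\pi+O(D^{1/3})$.

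In the sector $|\arg z|\le2\pi/3$ one has $|\operatorname{Ai}(z)|\asymp(1+|z|)^{-1/4}\exp(-\frac23\operatorname{Re}z^{3/2})$. Since $z(s)$ stays in this sector and $|z(s)|$ increases,
$$|F(s)|\le C\exp\Big(-\int_0^s\operatorname{Re}\sqrt{\mu+iDs'}\,ds'\Big).\tag{3}$$

### 2.3 Linear response of a single neuron

Let $\operatorname{Re}\lambda\ge0$. Given a source $\psi$, let $\phi_\lambda$ solve $(\lambda-\mathcal L)\phi=\psi$ in the space $\mathcal H=\{\phi\in H^1_0(0,\infty):\sqrt s\,\phi\in L^2\}$. The rate response to the source $\psi$, modulated as $e^{\lambda t}$, is
$$a[\psi](\lambda)=-\frac1{2\pi}\Big(\phi_\lambda'(0)+\overline{\phi_{\bar\lambda}'(0)}\Big).$$
For $n\ge1$ put $A_n=(is)^nF$ and $a_n=a[A_n]$. Then $a_1$ is the response to a modulation of $\mu$, and $a_2$ is the response to a modulation of $D$. Their decay as $\lambda^{-2}$ and $\lambda^{-3}$ is known (Fourcaud-Trocmé et al., 2003; Naundorf et al., 2005). We need estimates that are uniform in $\mu$, including at resonance.

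Under $(\lambda,\mu,D)\mapsto(c\lambda,c^2\mu,c^3D)$, the rate is multiplied by $c$ and $a_n$ by $c^{-n}$. We therefore define
$$\Lambda^2=|\lambda|^2+|\mu|+D^{2/3},\qquad \varepsilon=D/\Lambda^3,\qquad d_n=\lambda^2+4n^2\mu .$$

**Lemma 1.** *The $a_n$ are well defined, continuous in $(\lambda,\mu,D)$ and analytic in $\lambda$. With $a_0=a_{-1}=0$,*
$$d_na_n+2n(2n+1)Da_{n+1}=2r\,\mathbf 1_{n=1}+n(2n-1)\lambda a_{n-1}-n^2(n-1)(n-2)a_{n-2}.\tag{4}$$
*If $\Lambda=1$ and $n\ge2$, then $|a_n|\le C_nD^{-(n+1)/2}$. If also $\mu\ge1/300$, then $|a_n|\le C_n/D$.*

*Proof.* The equation for $\phi$ is
$$-\phi''+(\mu+iDs+i\lambda/s)\phi=i\psi/s .\tag{5}$$
The form $\int|\phi'|^2+(1+iDs)|\phi|^2$ is coercive on $\mathcal H$. The remaining terms are compact, by Hardy's inequality and the compact embedding $\mathcal H\subset L^2$. Multiplying (5) by $\bar\phi$ and taking imaginary parts gives
$$D\int s|\phi|^2\le\int|\phi|\,|\psi|/s .\tag{6}$$
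This proves injectivity, and hence invertibility by the Fredholm alternative. Since $\phi/s\in L^2$, the solution is $H^2$ near $0$. So $\phi'(0)$ exists and has the stated dependence on the parameters.

Put $B_n=-i(is)^nF'$. From $F''=(\mu+iDs)F$ one computes
$$\mathcal LA_n=2nB_n+n(n-1)A_{n-1},$$
$$\mathcal LB_n=-2n\mu A_n-(2n+1)DA_{n+1}+n(n-1)B_{n-1}.$$
For these sources, $\lambda a[\psi]-a[\mathcal L\psi]=-\operatorname{Re}\psi'(0)/\pi$. The right side equals $r$ for $B_1$ and vanishes for all the others. Eliminating the $a[B_n]$ gives (4).

Now let $\Lambda=1$ and $\psi=A_n$. By (6), $\|\sqrt s\,\phi\|_2\le J_n/D$, where $J_n^2=\int s^{2n-3}|F|^2$. Integrating (5) twice on $[0,1/10]$ gives
$$|\phi(s)/s-\phi'(0)|\le\tfrac3{10}\sup_{s\le1/10}|\phi(s)/s|+C\le\tfrac37|\phi'(0)|+C .$$
Hence $|\phi'(0)|\le C(1+J_n/D)$.

If $\mu\ge1/300$, then (3) gives $J_n\le C_n$. In general, $\operatorname{Re}\sqrt{\mu+iy}\ge c\min(y,\sqrt y)$ for $\mu\ge-1$. So $|F(s)|\le Ce^{-c\sqrt Ds}$ and $J_n\le C_nD^{-(n-1)/2}$. ∎

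The first three cases of (4) are
$$d_1a_1+6Da_2=2r,\qquad d_2a_2+20Da_3=6\lambda a_1,\qquad d_3a_3+42Da_4=15\lambda a_2-18a_1 .\tag{7}$$
Put $\rho=r+D/\Lambda^2$. Let $\delta_n=|d_n|/\Lambda^2$ if $\mu>0$, and $\delta_n=1$ if $\mu\le0$. Since $a_n(\bar\lambda)=\overline{a_n(\lambda)}$, from now on we take $\lambda$ in the closed first quadrant.

**Lemma 2.** *One always has*
$$|a_1|\le\frac{C\rho}{\Lambda^2(\delta_1+\varepsilon)},\qquad|a_2|\le\frac{C\rho}{\Lambda^3(\delta_1\delta_2+\varepsilon)}.\tag{8}$$
*There are constants $\varepsilon_0,\delta_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$.*

*(a) If $|\mu|\le\Lambda^2/300$, then $a_2=12r\lambda/(d_1d_2)+O(D/\Lambda^5)$.*

*(b) If $\delta_1\le\delta_0$, then $\operatorname{Im}a_1\le-c\varepsilon/\Lambda$ and*
$$a_1=\frac{2r(1+O(\varepsilon))}{d_1+\Sigma},\qquad\Sigma=\frac{36D\lambda}{d_2}=\frac{6iD}{\sqrt\mu}\,(1+O(\delta_1)).$$

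*(c) If $\delta_2\le\delta_0$, then $3D|a_2|\le r/2$.*

*Proof.* Scale so that $\Lambda=1$ and $D=\varepsilon$. For $D\ge\varepsilon_0$, (8) follows by compactness. So let $D$ be small.

*Case $\mu\le1/300$.* Suppose first that $|d_n|\ge c$ for $n\le6$. This is automatic if $|\mu|\le1/300$. In the unknowns $\tilde a_n=D^{n-1}a_n$, equations (4) for $n\le6$ form an invertible upper triangular system, up to $O(D)$. The source terms are $2r$ and a multiple of $\tilde a_7$, which is $O(D^2)$ by Lemma 1.

Hence all these $\tilde a_n$ are $O(r+D^2)$. The equations with $n\ge2$ then give $\tilde a_2,\dots,\tilde a_6=O(Dr+D^2)$, and those with $n\ge3$ give $\tilde a_3=O(D^2)$. By (7),
$$a_1=2r/d_1+O(D),\qquad a_2=12r\lambda/(d_1d_2)+O(D).$$
This proves (a), and also $|a_1|+|a_2|\le C(r+D)$.

If $\mu<-1/300$, the $|d_n|$ are bounded below outside the discs $|\lambda-2n\sqrt{|\mu|}|<\sqrt{|\mu|}/2$. These discs lie in the right half-plane, and $\Lambda\asymp1$ on them. The maximum principle extends the last bound to the discs, which proves (8) in this case.

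*Case $\mu>1/300$.* Now $r\asymp1$, and $Da_2,Da_3,Da_4=O(1)$. By (7),
$$(d_1d_2+36D\lambda)a_1=2rd_2+120D^2a_3,$$
$$(d_1d_2+36D\lambda)a_2=12r\lambda-20Dd_1a_3 .$$
The second identity gives $d_1d_2a_2=O(1)$, and hence (8) for $a_2$.

If $\delta_1\le\delta_0$, then $d_2=12\mu+O(\delta_1)$ and $\lambda=2i\sqrt\mu+O(\delta_1)$. The first identity gives the formula in (b). Since $\operatorname{Im}d_1\ge0$, we have $\operatorname{Im}(d_1+\Sigma)\ge cD$ and $|d_1+\Sigma|\asymp\delta_1+D$. This proves (8) for $a_1$. For small $\delta_0$ and $\varepsilon_0$ it also gives
$$\operatorname{Im}a_1=2r\,\frac{-\operatorname{Im}(d_1+\Sigma)+O(D|d_1+\Sigma|)}{|d_1+\Sigma|^2}\le-cD .$$
If $\delta_1>\delta_0$, then $a_1=O(1)$ by (7), which completes the proof of (8).

Finally let $\delta_2\le\delta_0$. Then $d_1=-12\mu+O(\delta_0)$, $d_3=20\mu+O(\delta_0)$ and $a_3=15\lambda a_2/d_3+O(1)$. Substituting in the second identity gives
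$$\Big[\frac{d_2}\lambda+D\Big(\frac{36}{d_1}+\frac{300}{d_3}\Big)\Big]a_2=\frac{12r}{d_1}+O(D).$$
Here $\operatorname{Re}(d_2/\lambda)\ge0$, and the inner parenthesis equals $12/\mu+O(\delta_0)$. Thus $3D|a_2|/r\le\frac14+O(\delta_0+D)$. ∎

### 2.4 Stationary solutions

Write $R=R^0+G^{-1}m/\sqrt K$, so that
$$\mu_k=m_\alpha+G_{\alpha\alpha}R_\alpha(k-K)/\sqrt K .$$
A stationary solution is *balanced* if $m$ stays bounded as $K\to\infty$. Put $D^0_\alpha=\frac12\sum_\beta G_{\alpha\beta}^2R^0_\beta$.

**Lemma 3.** *For large $K$ there is exactly one balanced solution. Its vector $m$ converges to the solution $m^0$ of*
$$\int r(m^0_\alpha+G_{\alpha\alpha}R^0_\alpha z,\,D^0_\alpha)\,\Pi_\alpha(dz)=R^0_\alpha .\tag{9}$$
*Changing the $P_\alpha$ by $f=o(K^{-1/4})$ in total variation, within (H2), changes $m$ by $O(fK^{1/4})$.*

*Proof.* We have $D_k\asymp1$ and $r_k\le C\langle\mu_k\rangle^{1/2}\le CK^{1/4}$. The derivatives $\partial_\mu r=a_1(0)$ and $\partial_Dr=a_2(0)$ are bounded, by (8). By (H2), the functions $m\mapsto\sum_kP_\alpha(k)r_k-R_\alpha$ therefore converge, locally in $C^1$, to the difference of the two sides of (9). This limit depends only on $m_\alpha$, has positive derivative, and ranges over $(-R^0_\alpha,\infty)$. The inverse function theorem gives all the claims. ∎

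In the balanced state, the currents $\mu_k$ lie on a lattice of spacing $h=g_\alpha R_\alpha/\sqrt K$. They satisfy
$$|\mu_k|\le C\sqrt K,\qquad P_\alpha(k)\le Ch/\mu_k^2\quad\text{for }|\mu_k|\ge C .\tag{10}$$

### 2.5 Linear stability of the balanced state

By Lemma 1, a normal mode $e^{\lambda t}$ with $\operatorname{Re}\lambda\ge0$ exists exactly when $\det(1-M(\lambda))=0$, where
$$M_{\alpha\beta}(\lambda)=\sum_kP_\alpha(k)\,x_{\alpha\beta}\Big[\sqrt K\,G_{\alpha\beta}\,a_1+\tfrac12G_{\alpha\beta}^2\,a_2\Big]$$
and the responses are evaluated at $(\lambda,\mu_k,D_k)$. We call such a $\lambda$ a *root*. The balanced state is *stable* if there is no root, and *unstable* if there is one with $\operatorname{Re}\lambda>0$.

The response of the bulk is the $K$-independent function
$$X_\alpha(\lambda)=\int a_1(\lambda;\,m^0_\alpha+G_{\alpha\alpha}R^0_\alpha z,\,D^0_\alpha)\,\Pi_\alpha(dz).$$
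Our *bulk condition* is the following.

**(B)** No $X_\alpha$ vanishes in $\operatorname{Re}\lambda\ge0$.

For large frequencies we use
$$\zeta=\frac{\lambda^2}{2\sqrt K},\qquad T=\zeta M,\qquad U_j=\{\lambda:\operatorname{Im}\zeta\ge0,\ |\zeta+\sigma_j|\le K^{-1/5}\}.$$
A nonzero $\lambda$ is a root exactly when $\zeta$ is an eigenvalue of $T$. On $U_j$ we have $\lambda\sim i\omega_j$, where $\omega_j=\sqrt{2\sigma_j}\,K^{1/4}$. These are the large-$K$ relaxation frequencies of Bi et al. (2021).

**Lemma 4.** *For $\ell=|\lambda|$ larger than a constant,*
$$\sum_kP_\alpha(k)\big(|\lambda^2a_1-2r|+|\lambda^3a_2-12r|\big)\le C\ell^{-1}\log\ell .\tag{11}$$
*On $U_j$ one has $T=T_0+O(K^{-1/4}\log K)$. If (B) holds and $K$ is large, every root in the first quadrant lies in some $U_j$. If instead some $X_\alpha$ has a zero with $\operatorname{Re}\lambda>0$, the balanced state is unstable for large $K$.*

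*Proof.* We split the neurons into three classes.

First let $\mathcal N$ be the class with $\ell^2/32\le\mu_k\le\ell^2$. If it is nonempty, then $h\ell\le C$. On $\mathcal N$ we have $\varepsilon\asymp\ell^{-3}$ and $\max(\delta_1,\delta_2)\ge c$. For $n=1,2$, (10) gives
$$\sum_{\mathcal N}\frac{P_\alpha(k)}{\delta_n+\varepsilon}\le\frac C{\ell^2}\sum_{\mathcal N}\frac h{|\operatorname{Re}d_n|+1/\ell}\le\frac{C\log\ell}{\ell^2}.\tag{12}$$
By (8), this class contributes $O(\ell^{-1}\log\ell)$ to (11).

Outside $\mathcal N$, both $\delta_1$ and $\delta_2$ are bounded below. If $|\mu_k|>\ell^2/300$, the bracket in (11) is $O(|\mu_k|^{1/2})$ by (8). If $|\mu_k|\le\ell^2/300$, it is $O(\langle\mu_k\rangle^{3/2}/\ell^2)$, by Lemma 2(a) and the identity $\lambda^2a_1-2r=-4\mu a_1-6Da_2$. By (10), each of these two classes contributes $O(1/\ell)$. This proves (11).

By (10) we also have $\sum P_\alpha\langle\mu_k\rangle^{3/2}=O(K^{1/4})$, so $\sum P_\alpha x_{\alpha\beta}r_k=R^0_\alpha+O(K^{-1/4})$. Hence
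$$T=T_0+O(\ell^{-1}\log\ell+K^{-1/4}).$$
Fix a large $L$. A root with $\ell\ge L$ has $\zeta$ close to some $-\sigma_j$. Then $\ell\asymp K^{1/4}$, so $\zeta+\sigma_j=O(K^{-1/4}\log K)$ and the root lies in $U_j$.

For $\ell\le L$, the responses are bounded uniformly in $k$ by (8). Thus $M/\sqrt K\to\operatorname{diag}(X_\alpha)G$ uniformly. Under (B) there is then no root with $\ell\le L$. The last claim follows from Hurwitz's theorem, since $X_\alpha(0)>0$. ∎

## 3 Results

### 3.1 A stability criterion at the resonant in-degrees

Let $u_j$ and $w_j$ be left and right eigenvectors of $T_0$ for $-\sigma_j$, with $u_j\cdot w_j=1$. The *participation* of population $\alpha$ in mode $j$ is $p_{j\alpha}=u_{j\alpha}w_{j\alpha}$. The participations sum to one over $\alpha$, but they can be negative. Define
$$k_{j\alpha}=K\Big(1+\frac{\sigma_j}{2G_{\alpha\alpha}R^0_\alpha}\Big),\qquad W_{j\alpha}=\{k:|k-k_{j\alpha}|\le K^{9/10}\},$$
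$$\gamma_j=\frac1{\sigma_j}\Big[9\sum_\alpha p_{j\alpha}D^0_\alpha-\frac32\sum_{\alpha,\beta}u_{j\alpha}R^0_\alpha G_{\alpha\beta}^2w_{j\beta}\Big].$$
A neuron of in-degree $k_{j\alpha}$ has $\mu\sim\omega_j^2/4$ and $r\sim\omega_j/2\pi$. It is a mean driven outlier that fires once per cycle of mode $j$. We call $W_{j\alpha}$ the *resonant window*. The quantities $k_{j\alpha}$, $p_{j\alpha}$ and $\gamma_j$ do not change when $I$ is multiplied by a positive constant.

Theorem 1 uses a regularity hypothesis on the windows.

**(H3)** There are numbers $\Delta_{j\alpha}\ge0$, possibly depending on $K$, such that uniformly on $W_{j\alpha}$,
$$\pi(k-K)^2P_\alpha(k)=\Delta_{j\alpha}+o(1+\Delta_{j\alpha}).$$

Thus $\Delta_{j\alpha}$ is the half-width of the Lorentzian that agrees with $P_\alpha$ at the resonant in-degree.

**Theorem 1.** *Assume (H1)–(H3), and put*
$$\Gamma_j=\gamma_j-\frac1{2\pi}\sum_\alpha p_{j\alpha}\,g_\alpha\,\Delta_{j\alpha}.$$
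*Fix $c>0$. For large $K$ the following hold.*

*(i) If $\Gamma_j\ge c(1+\sum_\alpha\Delta_{j\alpha})$, then $U_j$ contains exactly one root. It satisfies $\operatorname{Im}\lambda\sim\omega_j$ and $\operatorname{Re}\lambda\sim\Gamma_j/\sqrt K$, so the balanced state is unstable.*

*(ii) If $\Gamma_j\le-c(1+\sum_\alpha\Delta_{j\alpha})$, then $U_j$ contains no root. If this holds for every $j$ and (B) holds, the balanced state is stable.*

The proof rests on a formula that does not need (H3). Fix $j$, drop it from the notation, and let $\lambda\in U$. In population $\alpha$, let $k_\lambda$ be the real solution of $4\mu_k=-\operatorname{Re}\lambda^2$. Let $D_*$ be the value of $D_k$ at $k=k_\alpha$, and put
$$y_\lambda=\frac{\operatorname{Im}\lambda^2+12D_*/\omega}{4h},\qquad\Delta_\alpha(\lambda)=(k_\alpha-K)^2\sum_{k\in W_\alpha}\frac{P_\alpha(k)\,y_\lambda}{(k-k_\lambda)^2+y_\lambda^2}.$$
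These are the half-width of the resonance and the smoothed weight of the neurons inside it. Note that
$$|k_\lambda-k_\alpha|\le CK^{4/5},\qquad cK^{1/4}\le y_\lambda\le CK^{4/5}.\tag{13}$$

**Lemma 5.** *Let $t(\lambda)$ be the eigenvalue of $T(\lambda)$ near $-\sigma$. Uniformly on $U$,*
$$\operatorname{Im}t=\frac\omega K\Big[\gamma-\frac1{2\pi}\sum_\alpha p_\alpha g_\alpha\Delta_\alpha(\lambda)+o\Big(1+\sum_\alpha\Delta_\alpha(\lambda)\Big)\Big]+o(1)\operatorname{Im}\zeta .\tag{14}$$

*Proof.* By definition,
$$T_{\alpha\beta}=\sum_kP_\alpha x_{\alpha\beta}\Big[\tfrac12G_{\alpha\beta}\lambda^2a_1+\frac{G_{\alpha\beta}^2}{4\sqrt K}\lambda^2a_2\Big].$$

*Neurons outside the window.* Here $|d_1|\ge cK^{2/5}$. By (7), $\frac12\lambda^2a_1=(\lambda^2/d_1)(r-3Da_2)$. The first part gives
$$S_{\alpha\beta}(\zeta)=\sum_{k\notin W_\alpha}P_\alpha x_{\alpha\beta}\,r\,\lambda^2/d_1 .$$
This function is real for real $\zeta$. Since $\sum P_\alpha r|\mu|=O(K^{1/4})$, its derivative is $O(K^{1/2+1/4-4/5})=o(1)$. Hence $\operatorname{Im}S_{\alpha\beta}=o(1)\operatorname{Im}\zeta$.

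In the second part, $|\lambda^2/d_1|\le CK^{1/10}$, so (11) allows us to replace $\lambda^3a_2$ by $12r$. Also $|\lambda^2/d_1-1|\le C|\mu|K^{-2/5}$. The second part therefore sums to $-36D^0_\alpha R^0_\alpha\lambda^{-3}(1+o(1))$.

By (11), the term containing $G_{\alpha\beta}^2$, summed over all $k$, equals $3G_{\alpha\beta}^2R^0_\alpha(1+o(1))/(\sqrt K\lambda)$. Using $\lambda\sim i\omega$ and $\omega^2=2\sigma\sqrt K$, we obtain
$$\begin{aligned}T_{\alpha\beta}={}&G_{\alpha\beta}S_{\alpha\beta}-\frac{i\omega}K\,\frac{R^0_\alpha}{\sigma^2}\Big[9D^0_\alpha G_{\alpha\beta}+\frac32\sigma G_{\alpha\beta}^2\Big]\\&+\frac12G_{\alpha\beta}\sum_{W_\alpha}P_\alpha x_{\alpha\beta}\lambda^2a_1+o(K^{-3/4}).\end{aligned}\tag{15}$$

*Neurons in the window.* Here $\delta_1=o(1)$, so Lemma 2(b) gives
$$\tfrac12\lambda^2a_1=r-\frac{4\mu r}{d_1+\Sigma}+O\Big(\frac{\varepsilon\ell}{\delta_1+\varepsilon}\Big).$$
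By (12), the errors sum to $O(K^{-1}\log K)$.

Uniformly on the window, $4\mu r\sim\omega^3/2\pi$ and $\Sigma\sim12iD_*/\omega$. Because $\operatorname{Im}d_1\ge0$, replacing $\Sigma$ by this constant changes both the modulus and the imaginary part of $d_1+\Sigma$ by a factor $1+o(1)$. After the replacement, $d_1+\Sigma=4h[\pm(k-k_\lambda)+iy_\lambda]$.

Since $h|k_\alpha-K|\sim\omega^2/4$, the imaginary part of the window term in (15) is
$$\frac\omega K\Big[G_{\alpha\beta}\,x^*_{\alpha\beta}\,\frac{g_\alpha R^0_\alpha}{\pi\sigma}\,\Delta_\alpha(\lambda)(1+o(1))+o(1)\Big],\tag{16}$$
where $x^*_{\alpha\beta}$ is the value of $x_{\alpha\beta}$ at $k=k_\alpha$.

*The eigenvalue.* Near $T_0$, the simple eigenvalue is an analytic function of the matrix, and it is real on real matrices. Hence
$$\operatorname{Im}t=u\cdot(\operatorname{Im}T)w+o(\|\operatorname{Im}T\|).$$
Since $R^0_\alpha(Gw)_\alpha=-\sigma w_\alpha$, the second term of (15) contributes $\omega\gamma/K$. Moreover
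$$\sum_\beta G_{\alpha\beta}x^*_{\alpha\beta}w_\beta=-\frac{\sigma w_\alpha}{R^0_\alpha}+\frac{\sigma w_\alpha}{2R^0_\alpha}=-\frac{\sigma w_\alpha}{2R^0_\alpha}.$$
So (16) contributes the sum in (14). ∎

*Proof of Theorem 1.* By (13), $\sum_{W_\alpha}y_\lambda/((k-k_\lambda)^2+y_\lambda^2)\to\pi$ uniformly on $U$. Thus (H3) gives $\Delta_\alpha(\lambda)=\Delta_\alpha+o(1+\Delta_\alpha)$. In either case of the theorem, (14) becomes
$$\operatorname{Im}t=(1+o(1))\,\omega\Gamma/K+o(1)\operatorname{Im}\zeta .$$
A root in $U$ satisfies $\zeta=t$, and so $\operatorname{Im}\zeta\sim\omega\Gamma/K$. This is impossible if $\Gamma<0$. Together with Lemma 4, this proves (ii).

Now let $\Gamma>0$. In the variable $\zeta$, the set $U$ is a half-disc. On its diameter $\operatorname{Im}t>0$, and on its arc $|t+\sigma|\le\frac12K^{-1/5}$. Both properties persist along the linear homotopy from $t$ to the constant $-\sigma+\frac i2K^{-1/5}$. By the argument principle, $\zeta-t$ has exactly one zero in $U$. Its real part follows from $\operatorname{Im}\zeta=\operatorname{Re}\lambda\operatorname{Im}\lambda/\sqrt K$. ∎

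### 3.2 The bulk condition at strong drive

**Theorem 2.** *Fix $G$, $I$ and the laws $\Pi_\alpha$, subject to (H1) and (H2). Then (B) holds when $I$ is multiplied by any sufficiently large constant.*

*Proof.* Fix a population, and rescale time so that $R^0_\alpha=1$. The currents become $\mu=m\pm qz$, where $z$ has law $\Pi_\alpha$. As the drive grows, $q\to0$ and $D\asymp q^2$. By (9) and $r=\sqrt{\mu_+}/\pi+O(D^{1/3})$, we have $m\to\pi^2$.

Choose constants $0<\eta\ll\eta'\ll\delta_0$. Call $|\mu-m|\le\eta$ the *core* and the rest the *tail*. By (H2), the tail has density at most $C_\eta q/\langle\mu\rangle^2$.

We bound the tail using (8) and $\rho\le C(|\mu|^{1/2}+D^{1/3})$. For $\mu\notin[\ell^2/32,\ell^2]$ we get $|a_1|\le C\min(|\mu|^{-1/2},\langle\mu\rangle^{1/2}/\ell^2)$. Inside this interval we get $|a_1|\le C\Lambda/(|d_1|+D/\Lambda)$. Integrating, and treating $a_2$ in the same way,
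$$\int_{\rm tail}|a_1|\le\frac{Cq\log(1/q)}{1+\ell^2},\qquad\int_{\rm tail}|a_2|\le Cq\log(1/q)\ \ \text{if }\ell\asymp1 .\tag{17}$$

Suppose first that $|\lambda^2+4m|\ge\eta'$. In the core, $\delta_1$ is bounded below and $r=1+O(\eta)+o(1)$. Also $3D|a_2|\le r/2$, by Lemma 2(c) if $\delta_2\le\delta_0$ and by (8) otherwise. By (7),
$$(\lambda^2+4m)\,a_1=2r\,\big(1+O(\eta/\eta')\big)\Big(1-\frac{3Da_2}r\Big),$$
which has real part at least $1/2$. By (17), the tail contributes $o(1)$ to $(\lambda^2+4m)X_\alpha$. Hence $X_\alpha(\lambda)\ne0$.

Suppose next that $|\lambda^2+4m|<\eta'$. Every neuron with $\delta_1\le\delta_0$ has $\operatorname{Im}a_1\le-cD$, by Lemma 2(b). This includes the whole core. The other neurons have $|d_1|\ge c$ and $\operatorname{Im}(2r/d_1)\le0$, so (7) gives $\operatorname{Im}a_1\le CD|a_2|$. By (17),
$$\operatorname{Im}X_\alpha\le-cD+CDq\log(1/q)<0 .\qquad∎$$

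### 3.3 Lorentzian in-degrees

By a Lorentzian in-degree distribution we mean a Lorentzian variable of median $K$, rounded to the nearest integer. It is truncated to an interval as in (H2) that contains the resonant windows. If its half-width is $\Delta_k$ and $\Delta_k/\sqrt K$ converges, then (H2) and (H3) hold with $\Delta_{j\alpha}=\Delta_k$.

#### 3.3.1 Inhibitory networks

Here $\sigma=gR^0$, $p=1$ and $D^0=g^2R^0/2$. The resonant in-degree is exactly $K/2$, and $\gamma=3g$. Theorem 1 therefore gives
$$\Gamma=g\Big(3-\frac{\Delta}{2\pi}\Big),\qquad\Delta=\frac\pi4K^2P(\lfloor K/2\rfloor).$$

**Corollary 1.** *Consider an inhibitory network with $I>0$ satisfying (H2) and (H3). For large $K$, the balanced state is unstable if $\limsup K^2P(\lfloor K/2\rfloor)<24$. It is stable if $\liminf K^2P(\lfloor K/2\rfloor)>24$ and (B) holds.*

*In particular, at sufficiently strong drive, a Lorentzian of fixed half-width $\Delta_k$ gives instability for $\Delta_k<6\pi$ and stability for $\Delta_k>6\pi$.*

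The drive required in the last statement does not depend on $\Delta_k$, because $\Pi$ is then a point mass.

With the usual scaling $\Delta_k=\Delta_0\sqrt K$, we find $\Gamma/\sqrt K\to-g\Delta_0/2\pi$. This is exactly the real part of the eigenvalues at the focus of the neural mass model, which provides an independent check of the resonant term.

#### 3.3.2 Excitatory-inhibitory networks

Order the modes so that $\sigma_1>\sigma_2$. The spectral projector of the faster mode is $(T_0+\sigma_2)/(\sigma_2-\sigma_1)$. Hence
$$p_{1e}=p_{2i}=-\kappa,\qquad p_{1i}=p_{2e}=1+\kappa,\qquad\kappa=\frac{g_eR^0_e+\sigma_2}{\sigma_1-\sigma_2}>0 .$$
Resonant inhibitory outliers damp the faster mode, and resonant excitatory outliers amplify it. For the slower mode the roles are exchanged.

**Corollary 2.** *Assume (H1), and let the in-degrees be Lorentzian with half-widths $\Delta_{0\alpha}\sqrt K$, where $\Delta_{0\alpha}>0$. If (B) holds and*
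$$\frac\kappa{1+\kappa}<\frac{g_e\Delta_{0e}}{g_i\Delta_{0i}}<\frac{1+\kappa}\kappa ,$$
*then the balanced state is stable for large $K$. For every choice of the widths and of the strength of the drive, it is unstable for large $K$ once the inhibitory neurons with $k\in W_{1i}$ are removed. These neurons form a fraction $O(K^{-3/5})$ of their population.*

*Proof.* The inequalities say that both $\Gamma_j/\sqrt K$ have negative limits. After the removal, $\Delta_{1i}=0$ and $\Gamma_1/\sqrt K\to\kappa g_e\Delta_{0e}/2\pi>0$. Apply Theorem 1. The window contains $O(K^{9/10})$ in-degrees, each of probability $O(K^{-3/2})$. ∎

For the couplings and the current ratio of Bi et al. (2021), $\kappa\approx0.101$, and the other constants are as follows.

| Mode | $\sigma_j/I_e$ | $k_{je}/K$ | $k_{ji}/K$ | $\gamma_j$ |
|---|---|---|---|---|
| faster | 0.978 | 6.69 | 0.545 | 3.23 |
| slower | 0.0115 | 1.067 | 0.995 | 420 |

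At large $K$, the destabilizing effect of excitatory heterogeneity in that network thus comes from neurons with about $6.7$ times the median recurrent in-degree.

### 3.4 How many outliers are needed

Call a network *light-tailed* if its resonant windows have total probability $o(K^{-7/4})$. Examples are fixed in-degrees, Erdős–Rényi in-degrees, and Gaussian in-degrees of any width $\Delta_0\sqrt K$.

**Theorem 3.** *Consider a light-tailed network satisfying (H1) and (H2).*

*(i) Its balanced state is unstable for large $K$. It remains so after any change of the in-degrees of a fraction $o(K^{-7/4})$ of the neurons, within the range allowed by (H2).*

*(ii) If (B) holds, there is a constant $C$ such that, for large $K$, changing the in-degrees of a fraction at most $CK^{-7/4}$ of the neurons makes the balanced state stable.*

*Proof.* (i) The modified network is again light-tailed and satisfies (H2). By (13), $\Delta_\alpha(\lambda)\le CK^{7/4}P_\alpha(W_\alpha)\to0$. Since $\sum_jw_ju_j^{\mathsf T}$ is the identity matrix,
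$$\sum_j\sigma_j\gamma_j=9\sum_\alpha D^0_\alpha-\frac32\sum_\alpha g_\alpha^2R^0_\alpha\ge6\sum_\alpha D^0_\alpha>0 .$$
So some $\gamma_j$ is positive. Lemma 5 and the argument principle, used as in Theorem 1, give an unstable root in $U_j$.

(ii) First empty the windows by moving their neurons to $k=K$. This costs a fraction $o(K^{-7/4})$.

Fix a mode $j$, and let $t^\circ(\zeta)$ be the eigenvalue near $-\sigma_j$ of the matrix $(G_{\alpha\beta}S_{\alpha\beta}(\zeta))$ for this network. It is real for real $\zeta$ and has derivative $o(1)$. By (15) and Lemma 4, it equals $-\sigma_j+O(K^{-1/4}\log K)$. It therefore has a real fixed point $\zeta_j$ within this distance of $-\sigma_j$.

Choose a population $\alpha$ with $p_{j\alpha}>0$, and let $k^\circ$ be its value of $k_\lambda$ at $\zeta=\zeta_j$. Give probability $\theta K^{-2}$ to each in-degree in the box
$$|k-k^\circ|\le HK^{1/4},$$
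and reduce the other probabilities proportionally. Do this for each $j$. The constants $\theta$ and $H\ge2$ are chosen below. The fraction of neurons moved is $O(\theta HK^{-7/4})$.

The new network satisfies (H2) with the same $\Pi_\alpha$, and hence satisfies (B). For large $K$ the constant in (H2) can be taken independent of $\theta$ and $H$, and so can the constants $C$ below. By Lemma 4, it suffices to exclude roots in each $U_j$.

By Lemma 3, $m$ changes by $O(\theta HK^{-3/2})$. Since $|d_1|\ge cK^{2/5}$ outside the windows, $S_{\alpha\beta}$ changes by $o(K^{-3/4})$. The function $k_\lambda$ changes by $o(1)$. By (8), the window term in (15) has modulus at most
$$C\theta K^{-3/4}\sum_{k\in\rm box}\frac1{|k-k_\lambda|+K^{1/4}}\le C\theta K^{-3/4}\log H .$$

Suppose that $\lambda\in U_j$ is a root. Then (15) gives $|\zeta-t^\circ(\zeta)|\le C(1+\theta\log H)K^{-3/4}$. Since $t^\circ$ is a contraction, a bound of the same form holds for $|\zeta-\zeta_j|$. Therefore
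$$|k_\lambda-k^\circ|+y_\lambda\le C(1+\theta\log H)K^{1/4}.$$
Given $\theta$, choose $H>C(1+\theta\log H)$. The box then contains $[k_\lambda-y_\lambda,k_\lambda+y_\lambda]$, and so
$$\Delta_\alpha(\lambda)\ge(1+o(1))\,\frac{\pi\theta}2\Big(\frac{k_{j\alpha}}K-1\Big)^2 .$$
The window of mode $j$ in the other population, if there is one, is empty. For large $\theta$, the bracket in (14) is therefore negative. This contradicts $\operatorname{Im}t=\operatorname{Im}\zeta\ge0$. ∎

The exponent has a simple origin. Damping must beat the fluctuations, which takes a probability of order $K^{-2}$ per in-degree. It must also cover the resonance, which the same fluctuations broaden to $K^{1/4}$ in-degrees.

## 4 Discussion

### 4.1 Rates and stability

Neurons whose in-degree differs from $K$ by an amount of order $K$ carry only a fraction $O(K^{-1/4})$ of the spikes. This supports the conclusion of Bi et al. (2021) as far as stationary rates are concerned. Nevertheless, under our hypotheses and (B), these neurons decide linear stability.

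In particular, the width of an in-degree distribution does not predict stability at large $K$. In a strongly driven inhibitory network, a Gaussian of width $\sqrt K$ gives an unstable state, whereas a Lorentzian of half-width 19 gives a stable one. The damping terms of the Lorentzian neural mass model describe the far tail of the distribution. The place where that tail is truncated in a simulation can therefore matter.

### 4.2 Limitations and future developments

The results concern the linear stability of the mean field (1)–(2). We have not derived this model from the spiking network, and we do not exclude finite-amplitude oscillations coexisting with a stable balanced state.

We give no numerical value for the required $K$. For the couplings of Bi et al. (2021), $\omega_2^2\approx0.023\,I_e\sqrt K$. The slower mode is therefore far from the asymptotic regime at the weak drives used in most of their simulations.

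Condition (B) is proved only for strong drive. By Lemma 4 it is also necessary for stability, except for zeros on the imaginary axis. Its range of validity at weak drive remains open. It would also be useful to know whether the constants $6\pi$ and $7/4$ persist when the diffusion approximation is replaced by synaptic shot noise (Goldobin et al., 2025).
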